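# ORDER-OPTIMAL TRADE-OFFS BETWEEN RELAXED AND EXACT PROJECTIONS FOR SPLIT EQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxed projection methods for the split equality problem replace metric projections by projections onto larger and simpler sets. We determine what this replacement costs. Call such a projection $\gamma$-relaxed if it underestimates the squared distance by a factor of at most $1+\gamma$. Consider problems whose operators have norm at most one and which have a solution in the unit ball. In infinite-dimensional Hilbert space, we prove that the best residual that can be guaranteed with tolerances $\gamma_1,\dots,\gamma_n$ is, up to absolute constants, the root $\varepsilon$ of $\sum_k\varepsilon^2/(\varepsilon+\gamma_k)=1$, provided that this root is at most one. An explicit accelerated algorithm attains the bound. We also obtain the optimal order of the linear convergence exponent under an error bound. In $\mathbb R^d$, for $d\ge9$ and $\varepsilon$ below a constant multiple of $d^{-5}$, every deterministic method needs order $d\log(1/\varepsilon)$ projections even if all of them are exact. In that regime exact projections save only a constant factor.

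**Keywords** Split equality problem, relaxed projection, acceleration, oracle complexity, lower bound.

**MSC(2010)** 90C25, 90C60, 65K15, 47J25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. Given nonempty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$, the *split equality problem* (SEP) asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

It is due to Moudafi [11] and contains the split feasibility problem of Censor and Elfving [3]. Put $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$. The solution set $\Gamma$, assumed nonempty throughout, is the zero set of the residual

$$r(w)=\big(d(w,S)^2+\|Gw\|^2\big)^{1/2}.$$

Projecting onto $S$ can be expensive. Following Fukushima [6] and Yang [18], Moudafi [11] used half-spaces obtained from subgradients of functions defining $C$ and $Q$. Recently, Wang, Ma, Shi and Chen [16] considered a mapping that combines one metric projection with one projection onto a half-space enlarged by a quadratic slack. From it they derived two algorithms that use only half-spaces. Their aim was fast convergence with cheap projections, and they give numerical evidence but no rate.

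This leads to three questions. How fast can a method with relaxed projections be? How accurate must the projections be to permit acceleration? Can a few exact projections combined with many relaxed ones do better than either kind alone?

The extreme cases are understood in high dimension. Subgradient information gives the rate $n^{-1/2}$ [12], and exact projections give $n^{-1}$ by Nesterov's method [13]. For lower bounds of the latter order, see Woodworth and Srebro [17] on proximal oracles and Han et al. [9] on two affine subspaces. Inexact acceleration with absolute errors is studied in [4, 5, 14], and accuracy schedules for given methods are optimized in [15]. Devolder, Glineur and Nesterov [5] also show that fast methods must accumulate a fixed absolute oracle error. We know of no lower bound for methods that mix projections of different accuracies.

In this paper each projection has its own relative tolerance $\gamma_k\ge0$, where $\gamma_k=0$ means that it is exact. The answers to all three questions are governed by

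$$W(\varepsilon)=\sum_{k=1}^n\frac{\varepsilon^2}{\varepsilon+\gamma_k}. \tag{1.2}$$

For problems with $\|A\|,\|B\|\le1$ and $d(0,\Gamma)\le1$, and for deterministic methods, we prove the following.

1. In infinite dimension, a small residual $\varepsilon$ can be guaranteed if and only if $W(\varepsilon)$ is at least of order one. Thus a constant tolerance $\gamma\le n$ gives the optimal order $1/n+\sqrt{\gamma/n}$.
2. In infinite dimension, for Lipschitz level functions with an error bound, $M$ metric projections and $N$ subgradient evaluations give the optimal order $1/(M+\sqrt N)$. No way of mixing them beats the better pure strategy by more than a constant factor.
3. In infinite dimension, if $d(\cdot,\Gamma)\le\kappa r(\cdot)$ with a known $\kappa\ge34$, the optimal exponent of linear convergence has order $W(1/\kappa)$.
4. In $\mathbb R^d$, for $d\ge9$ and $\varepsilon$ below a constant multiple of $d^{-5}$, order $d\log(1/\varepsilon)$ exact projections are necessary. The same order suffices with tolerances as large as $1/\varepsilon$.

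The lower bounds in 1 and 3 also hold for randomized methods whose tolerances are fixed in advance.

The bound in 4 is classical for subgradient oracles [12]. That result does not cover metric projections, which depend on a level function nonlocally. Affine examples cannot give it either, since $d+1$ projections determine an affine set. To our knowledge it is new for projection oracles.

Section 2 contains the definitions and basic inequalities. Section 3 presents the algorithm. The dimension-free lower bound is proved in Section 4, and the finite-dimensional one in Section 5.

## 2. Preliminaries

We write $P_S$ for the metric projection onto $S$, and $t^+=\max\{t,0\}$.

**Lemma 2.1.** [1] *Let $S$ be a nonempty closed convex subset of a Hilbert space. A point $p\in S$ equals $P_Sz$ if and only if $\langle z-p,u-p\rangle\le0$ for all $u\in S$. In that case*

$$\|u-p\|^2\le\|u-z\|^2-\|p-z\|^2,\quad\forall u\in S.$$

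*The function $\frac12d(\cdot,S)^2$ is convex and has the $1$-Lipschitz gradient $I-P_S$.*

**Definition 2.1.** Let $\gamma\ge0$. A point $p$ is a *$\gamma$-relaxed projection* of $z$ onto $S$ if $p=P_{S'}z$ for some closed convex set $S'\supseteq S$, and

$$d(z,S)^2\le(1+\gamma)\|z-p\|^2.$$

Lemma 2.1, applied to $S'$, gives

$$\|p-P_Sz\|^2\le\gamma\|z-p\|^2. \tag{2.1}$$

Hence $\gamma=0$ means $p=P_Sz$. A pair of $\gamma$-relaxed projections onto $C$ and $Q$ is a $\gamma$-relaxed projection onto $C\times Q$.

**Example 2.1.** Let $C=\{c\le0\}$, where $c$ is convex and $K$-Lipschitz and $d(x,C)\le c(x)^+$. If $x\notin C$ and $\xi\in\partial c(x)$, the half-space $\{u:c(x)+\langle\xi,u-x\rangle\le0\}$ lies at distance $c(x)/\|\xi\|\ge d(x,C)/K$ from $x$. So the usual subgradient projection is $(K^2-1)$-relaxed.

**Example 2.2.** Suppose an inner solver for $P_Sz$ produces a half-space $S'\supseteq S$ and a point $u\in S$. The test $\|z-u\|^2\le(1+\gamma)d(z,S')^2$ certifies that $P_{S'}z$ is $\gamma$-relaxed. Here $\gamma$ is a relative duality gap.

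Fix $L\ge\|G\|^2$, and put $\lambda=1/(2+L)$ and $F=\frac12r^2$.

**Lemma 2.2.** *Let $p$ be a $\gamma$-relaxed projection of $z$ onto $S$, and set*

$$g=z-p+G^*Gz,\qquad\rho^2=\|z-p\|^2+\|Gz\|^2.$$

*Then, for all $w\in H$ and $w^*\in\Gamma$,*

(i) $F(w)\ge\frac12\rho^2+\langle g,w-z\rangle$;

(ii) $\langle g,z-w^*\rangle\ge\rho^2$ *and* $\|g\|^2\le(1+L)\rho^2$;

(iii) $F(z-\lambda g)\le\gamma\rho^2+\frac12(\rho^2-\lambda\|g\|^2)$.

**Proof.** The convex function $\frac12d(\cdot,S')^2+\frac12\|G\cdot\|^2$ lies below $F$. At $z$ it has value $\rho^2/2$ and gradient $g$, which gives (i). Part (ii) follows from $\langle z-p,p-w^*\rangle\ge0$, $Gw^*=0$ and the Cauchy–Schwarz inequality.

For (iii), we have $F(z)\le\frac12(1+\gamma)\rho^2$. Also $\nabla F(z)=g+e$, where $\|e\|^2\le\gamma\rho^2$ by (2.1). Since $\nabla F$ is $(1+L)$-Lipschitz,

$$\begin{aligned}F(z-\lambda g)&\le F(z)-\lambda\|g\|^2+\lambda\|e\|\|g\|+\tfrac12(1+L)\lambda^2\|g\|^2\\&\le F(z)+\tfrac12\|e\|^2-\tfrac12\lambda\|g\|^2.\end{aligned}$$

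This proves (iii). □

We now specify the methods to which the lower bounds apply. A *method* knows $A$ and $B$ and may perform arbitrary computations. It learns about $C$ and $Q$ through a bounded number of *calls*. In a call it submits a point $(x,y)$ and a tolerance $\gamma$, and receives $\gamma$-relaxed projections of $x$ onto $C$ and of $y$ onto $Q$. Finally it outputs any point of $H$.

Points and tolerances may depend on all earlier answers, and a guarantee must hold for all admissible answers. Projections onto half-spaces built from earlier answers, such as the second step in [16], are free. We call a problem *normalized* if $\|A\|,\|B\|\le1$ and $d(0,\Gamma)\le1$. For such problems we take $L=2$.

The function $W$ in (1.2) increases from $0$ to $\infty$, and

$$W(t\varepsilon)\le t^2W(\varepsilon),\quad\forall t\ge1. \tag{2.2}$$

We denote by $\varepsilon_*$ the positive root of $W(\varepsilon)=1$.

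## 3. Accelerated relaxed projection algorithm and its convergence

The tolerances below are arbitrary and may arrive one at a time. We use the convention $1/0=\infty$.

---

**Algorithm 1** Accelerated Relaxed Projection Algorithm.

**Step 0.** Take $w_0\in H$. Set $v_0=w_0$, $\sigma_0=0$ and $k=1$.

**Step 1.** Given $\gamma_k$, set

$$\alpha_k=\min\Big\{\frac1{2\gamma_k},\ \frac12+\sqrt{\sigma_{k-1}+\frac14}\Big\},\quad t_k=\max\{1,\alpha_k\},\quad\sigma_k=\sigma_{k-1}+\alpha_k.$$

**Step 2.** Obtain a $\gamma_k$-relaxed projection $p_k$ onto $S$ of

$$z_k=\big((t_k-1)w_{k-1}+v_{k-1}\big)/t_k.$$

**Step 3.** Update

$$v_k=v_{k-1}-\lambda t_k(z_k-p_k+G^*Gz_k),\qquad w_k=(\sigma_{k-1}w_{k-1}+\alpha_kv_k)/\sigma_k.$$

Increase $k$ by one and repeat from Step 1.

---

**Remark 3.1.** With exact projections this is Nesterov's method [13] for $F$. Limiting the momentum and averaging is the idea of the intermediate gradient methods of [4]. The additional point here is Lemma 2.2(ii), which gives $\rho^2$ where convexity alone gives $\rho^2/2$. The surplus absorbs the projection error, so no error accumulates.

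**Lemma 3.1.** *For every $w^*\in\Gamma$, the sequence*

$$\Phi_k(w^*)=\sigma_kF(w_k)+\frac1{2\lambda}\|v_k-w^*\|^2$$

*is nonincreasing.*

**Proof.** Drop the index $k$ from $\alpha,t,\gamma,z$, and take $g,\rho$ from Lemma 2.2. Put $u=z-\lambda g$ and

$$\Delta=\frac{\|v_{k-1}-w^*\|^2-\|v_k-w^*\|^2}{2\lambda}=t\langle g,v_{k-1}-w^*\rangle-\frac{\lambda t^2}2\|g\|^2.$$

Since $v_{k-1}-w^*=(z-w^*)+(t-1)(z-w_{k-1})$, Lemma 2.2 gives

$$\Delta+t(t-1)F(w_{k-1})\ge\frac t2\rho^2+\frac{t^2}2\big(\rho^2-\lambda\|g\|^2\big)\ge\alpha tF(u). \tag{3.1}$$

The last step uses $\alpha\gamma\le1/2$, $\alpha\le t$ and $\lambda\|g\|^2\le\rho^2$.

By Step 1, $t(t-1)=\alpha(t-1)\le\sigma_{k-1}$. Since $tu=(t-1)w_{k-1}+v_k$, we have

$$\sigma_kw_k=\big(\sigma_{k-1}-\alpha(t-1)\big)w_{k-1}+\alpha tu.$$

The coefficients are nonnegative and have sum $\sigma_k$. Convexity and (3.1) now yield $\sigma_kF(w_k)\le\sigma_{k-1}F(w_{k-1})+\Delta$. □

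**Theorem 3.1.** *For every $n\ge1$ and $\varepsilon>0$, Algorithm 1 satisfies*

$$r(w_n)^2\le\frac{(2+L)\,d(w_0,\Gamma)^2}{\sigma_n},\qquad W(\varepsilon)\le2\varepsilon^2\sigma_n+2\varepsilon\sqrt{\sigma_n}. \tag{3.2}$$

*If $\|A\|,\|B\|\le1$ and $L=2$, then $r(w_n)\le6\varepsilon_*d(w_0,\Gamma)$, and $W(\varepsilon)\ge12$ implies $r(w_n)\le\varepsilon\,d(w_0,\Gamma)$.*

*For arbitrary bounded $A$ and $B$, if $\sum_k1/(1+\gamma_k)=\infty$, then $\{w_k\}$ converges weakly to a solution.*

**Proof.** The first inequality in (3.2) is Lemma 3.1 with $w^*=P_\Gamma w_0$.

The indices with $\alpha_k=1/(2\gamma_k)$ contribute at most $2\varepsilon^2\sigma_n$ to $W(\varepsilon)$. At every other index $\alpha_k^2=\sigma_k$, so $\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}}\ge1/2$. There are therefore at most $2\sqrt{\sigma_n}$ such indices, and each contributes at most $\varepsilon$. This proves (3.2).

It follows that $\varepsilon_*\sqrt{\sigma_n}\ge1/3$, and that $\varepsilon\sqrt{\sigma_n}\ge2$ when $W(\varepsilon)\ge12$. These give the two bounds for $L=2$.

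If the series diverges, then (3.2) with $\varepsilon=1$ shows that $\sigma_k\to\infty$. The sequence $\{v_k\}$ is bounded, and so are its averages $w_k=\sigma_k^{-1}\sum_{i\le k}\alpha_iv_i$. By weak lower semicontinuity of $F$, all weak cluster points of $\{w_k\}$ belong to $\Gamma$.

We finish with the argument used for Nesterov's method in [2, 10]. Let $w',w''$ be weak cluster points. Since $\Phi_k(w')-\Phi_k(w'')$ converges, so does $\langle v_k,w'-w''\rangle$. Its weighted averages $\langle w_k,w'-w''\rangle$ then converge too. Passing to the two subsequences gives $w'=w''$. □

**Theorem 3.2.** *Let $\|A\|,\|B\|\le1$ and $\kappa\ge1$, and suppose that*

$$d(w,\Gamma)\le\kappa\,r(w),\quad\forall w\in H. \tag{3.3}$$

*Run Algorithm 1 with $L=2$. Restart it from its current iterate whenever the calls since the last start have contributed at least $12$ to $W(1/(2\kappa))$. After $n$ calls, the latest starting point $\hat w$ satisfies*

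$$d(\hat w,\Gamma)\le2e^{-W(1/\kappa)/76}\,d(w_0,\Gamma).$$

**Proof.** By Theorem 3.1 and (3.3), each completed run at least halves the distance to $\Gamma$. Each run contributes less than $13$ to $W(1/(2\kappa))$, and this sum is at least $W(1/\kappa)/4$ by (2.2). Hence at least $W(1/\kappa)/52-1$ runs are completed. Finally, $52/\ln2<76$. □

## 4. Lower bounds for arbitrary mixtures of projections

In this section $H_1=H_2=H_3$, $A=B=I$, and $Q=V$ is a closed subspace known to the method. Only $C$ is hidden. It will be a polyhedron that reveals at most one new inequality per call.

Fix $0<\varepsilon\le1$, and put

$$\omega_j=\frac{\varepsilon^2}{\varepsilon+\gamma_j}\quad(j\le n),\qquad\omega_{n+1}=1.$$

Starting from $\Lambda_0=\zeta_0=1$, define positive numbers for $1\le j\le n+1$ by

$$\zeta_j^2=\tfrac12\omega_j\Lambda_{j-1}^2,\qquad\Lambda_j^2=\Lambda_{j-1}^2+\zeta_j^2,\qquad\beta_j=\frac{\varepsilon\Lambda_{j-1}^2}{4\zeta_j}. \tag{4.1}$$

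Then $\Lambda_j^2\le\frac32\Lambda_{j-1}^2$ and $\Lambda_n\le e^{W(\varepsilon)/4}$.

Take orthonormal vectors $u_1,\dots,u_{n+1}\in V$ and $e_0,\dots,e_{n+1}\in V^\perp$, and numbers $\delta_j\in[\varepsilon/8,\varepsilon/7]$. Set

$$b_j=\sum_{i=0}^j\zeta_ie_i,\qquad a_j=b_{j-1}+\tfrac12\zeta_je_j-\beta_ju_j,\qquad\ell_j(x)=\langle a_j,x\rangle+\delta_j,$$

$$C_j=\{x:\ell_i(x)\le0\text{ for }1\le i\le j\},\qquad C=C_{n+1}.$$

Every later normal has twice as large an $e_j$-component as $a_j$. Enforcing the $j$th inequality therefore also helps to enforce all later ones. The next lemma makes this precise.

**Lemma 4.1.** *Let $j\le n$, and suppose that*

$$\ell_i(x)\le\ell_j(x),\quad\forall i>j. \tag{4.2}$$

*Then $p=P_{C_j}x$ is a $\gamma_j$-relaxed projection of $x$ onto $C$.*

**Proof.** Write $x-p=\sum_{l\le j}\mu_la_l$ with $\mu_l\ge0$, and put $\rho=\|x-p\|$. Define

$$\Delta_j=\beta_j^2-\tfrac14\zeta_j^2=\tfrac18\Lambda_{j-1}^2(\varepsilon+\gamma_j-\omega_j).$$

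Since $\varepsilon-\gamma_j\le\omega_j\le\varepsilon$,

$$0\le\Delta_j\le\min\big\{\beta_j^2,\ \tfrac14\gamma_j\Lambda_{j-1}^2\big\}. \tag{4.3}$$

For $i>j$, the vector $a_i-a_j$ is orthogonal to $a_l$ for all $l<j$, and $\langle a_i-a_j,a_j\rangle=-\Delta_j$. Thus (4.2) gives

$$\ell_i(p)\le\ell_j(p)+\mu_j\Delta_j\le\mu_j\Delta_j.$$

Moreover, $\langle a_i,b_{j-1}\rangle$ is nonnegative for every $i$ and equals $\Lambda_{j-1}^2$ for $i\ge j$. Consequently

$$p'=p-\mu_j\Delta_j\Lambda_{j-1}^{-2}\,b_{j-1}\in C.$$

The components of $x-p$ along $b_{j-1}$ and $u_j$ show that $\rho\ge\mu_j\Lambda_{j-1}$ and $\rho\ge\mu_j\beta_j$. By (4.3), the number $\tau=\|p'-p\|=\mu_j\Delta_j/\Lambda_{j-1}$ satisfies both $\tau\le\gamma_j\rho/4$ and $\tau^2\le\gamma_j\rho^2/4$. Hence $d(x,C)^2\le(\rho+\tau)^2\le(1+\gamma_j)\rho^2$. □

**Lemma 4.2.** *The problem just constructed is normalized and satisfies (3.3) with $\kappa=34/\varepsilon$.*

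**Proof.** We have $\Gamma=\{(x,x):x\in C\cap V\}$, where

$$C\cap V=\{x\in V:\langle u_j,x\rangle\ge\delta_j/\beta_j\text{ for all }j\}. \tag{4.4}$$

By (4.1), $\beta_j^{-2}\le24\varepsilon^{-2}(\Lambda_{j-1}^{-2}-\Lambda_j^{-2})$. Therefore

$$d(0,\Gamma)^2=2\sum_j\delta_j^2/\beta_j^2\le48/49.$$

Let $x\in V\setminus C$ and $s_j=(\delta_j/\beta_j-\langle u_j,x\rangle)^+$, so that $d(x,C\cap V)=\|s\|$. Put $a=\sum_js_ja_j/\beta_j$. For $x'\in C$,

$$\langle a,x-x'\rangle\ge\sum_js_j\ell_j(x)/\beta_j=\|s\|^2. \tag{4.5}$$

To bound $\|a\|$, let $T_i=\sum_{j\ge i}s_j/\beta_j$, with $T_0=T_1$ and $T_{n+2}=0$, and let $Z^2=\sum_{i=0}^{n+1}\zeta_i^2T_i^2$. The $e_i$-component of $a$ lies in $[0,\zeta_iT_i]$, so $\|a\|^2\le\|s\|^2+Z^2$. Summation by parts and $\Lambda_j^2/\beta_j\le6\zeta_j/\varepsilon$ give the Hardy-type estimate

$$Z^2=\sum_{j=1}^{n+1}\Lambda_j^2(T_j^2-T_{j+1}^2)\le2\sum_{j=1}^{n+1}\frac{\Lambda_j^2T_js_j}{\beta_j}\le\frac{12}\varepsilon Z\|s\|.$$

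Thus $\|a\|\le13\|s\|/\varepsilon$. With (4.5), this yields

$$d(x,C\cap V)\le\frac{13}\varepsilon\,d(x,C),\quad\forall x\in V.$$

Now let $w=(x,y)$ be arbitrary and put $\bar y=P_Vy$. Both $\|w-(\bar y,\bar y)\|$ and $d(\bar y,C)$ are at most $\sqrt3\,r(w)$. Hence

$$d(w,\Gamma)\le\big(\sqrt3+13\sqrt6/\varepsilon\big)r(w)\le34\,r(w)/\varepsilon.\qquad\square$$

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $\dim H_1\ge4n+5$. For every deterministic method making at most $n$ calls, there are a normalized problem satisfying (3.3) with $\kappa=34/\varepsilon$, and admissible answers, for which the output $w$ satisfies*

$$d(w,\Gamma)\ge\frac13e^{-W(\varepsilon)/4},\qquad r(w)\ge\frac\varepsilon{102}e^{-W(\varepsilon)/4}. \tag{4.6}$$

*Here $W$ is formed from the tolerances requested during that run.*

*Suppose instead that the method is randomized, its tolerances are fixed in advance, and $H_1$ is infinite-dimensional. Then, for every $\theta\in(0,1)$, there are such a problem and an admissible answering rule for which (4.6) holds with probability at least $1-\theta$.*

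**Proof.** Fix $V$ with $\dim V\ge2n+2$ and $\dim V^\perp\ge2n+3$, and fix $e_0$. Take all $\delta_j=\varepsilon/7$. From now on let $n$ denote the number of calls actually made. Let $x_j$ be the first component of the $j$th query, and $x_{n+1}$ that of the output.

After seeing $x_j$, choose $u_j$ and $e_j$ orthogonal to $x_1,\dots,x_j$ and to the earlier basis vectors. The dimensions permit this. The numbers in (4.1) depend only on tolerances already requested, so $C_j$ is now defined. For $j\le n$, answer with $P_{C_j}x_j$ and the exact projection onto $V$.

For $i>j$, the vector $a_i-a_j$ is a combination of the $u_l,e_l$ with $l\ge j$. Hence $\ell_i(x_j)=\ell_j(x_j)$, and Lemma 4.1 shows that every answer is admissible for $C$. By (4.4),

$$d(w,\Gamma)\ge\frac{\delta_{n+1}}{\beta_{n+1}}-|\langle x_{n+1},u_{n+1}\rangle|\ge\frac1{\sqrt8\,\Lambda_n}-|\langle x_{n+1},u_{n+1}\rangle|. \tag{4.7}$$

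The inner product vanishes, so the first inequality in (4.6) holds. The second follows from Lemma 4.2.

For a randomized method, take $V$ and $V^\perp$ infinite-dimensional, and take the $\delta_j$ strictly decreasing in $[\varepsilon/8,\varepsilon/7]$. All numbers in (4.1) are now known in advance. So there is $\tau>0$ such that the conditions

$$|\langle x_j,u_i\rangle|\le\tau,\quad|\langle x_j,e_i\rangle|\le\tau\qquad(1\le j\le i\le n+1) \tag{4.8}$$

imply (4.2) at every query and make the right side of (4.7) at least $1/(3\Lambda_n)$.

Consider the simulated run with answers $P_{C_j}x_j$. The law of $(x_1,\dots,x_i)$ depends only on basis vectors of index less than $i$. The coordinates of any vector along an orthonormal sequence tend to zero. We can therefore choose deterministic vectors $u_i,e_i$ successively, far enough along fixed orthonormal sequences, so that (4.8) holds with probability at least $1-\theta$.

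Let the actual $j$th answer at $x$ be $P_{C_j}x$ if this is admissible, and $P_Cx$ otherwise. On the event (4.8), the actual and simulated runs coincide. □

**Corollary 4.1.** *Consider deterministic methods for normalized problems with $H_1=H_2=H_3$ infinite-dimensional.*

(i) *For given tolerances $\gamma_1,\dots,\gamma_n$ with $\varepsilon_*\le1$, the best residual that can be guaranteed lies between $\varepsilon_*/131$ and $6\varepsilon_*$.*

(ii) *For given tolerances and problems satisfying (3.3) with a known $\kappa\ge34$, the best distance to $\Gamma$ that can be guaranteed lies between $\frac13e^{-289\Omega}$ and $2e^{-\Omega/76}$, where*

$$\Omega=W(1/\kappa)=\sum_{k=1}^n\frac1{\kappa+\gamma_k\kappa^2}.$$

(iii) *Suppose that a call with tolerance $\gamma$ costs $\pi(\gamma)>0$, and let $0<\varepsilon\le1/200$. The infimal worst-case cost of guaranteeing $r\le\varepsilon$ is, up to absolute constants,*

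$$\varepsilon^{-2}\inf_{\gamma\ge0}(\varepsilon+\gamma)\pi(\gamma).$$

*Algorithm 1 with a constant tolerance has this order of cost.*

**Proof.** For (i), use Theorem 3.1, and Theorem 4.1 with $\varepsilon=\varepsilon_*$. For (ii), use Theorem 3.2, Theorem 4.1 with $\varepsilon=34/\kappa$, and (2.2).

For (iii), $\lceil12(\varepsilon+\gamma)/\varepsilon^2\rceil$ calls with tolerance $\gamma$ suffice. Conversely, Theorem 4.1 with parameter $200\varepsilon$ shows that every successful method has a run with $W(200\varepsilon)\ge2$. On that run $W(\varepsilon)\ge1/20000$, and the cost is at least $W(\varepsilon)\varepsilon^{-2}\inf_\gamma(\varepsilon+\gamma)\pi(\gamma)$. □

For example, $\gamma_k=k^{-b}$ with $0\le b\le1$ gives $\varepsilon_*$ of order $n^{-(1+b)/2}$. Among these schedules, full acceleration occurs exactly at $b=1$.

The lower bound persists when the relaxed projections come from subgradients of one fixed function.

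**Corollary 4.2.** *In the setting of Corollary 4.1, let $C=\{c\le0\}$ and $Q=\{q\le0\}$. Assume that $c,q$ are convex and $2$-Lipschitz, with $d(\cdot,C)\le c^+$ and $d(\cdot,Q)\le q^+$. Allow $M$ metric projections onto $S$ and $N$ evaluations of $c,q$ with one subgradient each, in any adaptive order, where $M+N\ge1$. Then the best residual that can be guaranteed lies between*

$$\frac1{131(M+\sqrt N)}\quad\text{and}\quad\frac9{M+\sqrt N}.$$

**Proof.** With $M$ exact projections, $\sigma_M\ge M^2/4$, so $r\le4/M$. With $N$ subgradient projections, Example 2.1 permits $\gamma_k=3$, so $\sigma_N=N/6$ and $r\le5/\sqrt N$. The smaller of these bounds is at most $9/(M+\sqrt N)$.

For the lower bound, take $\varepsilon=1/(M+\sqrt N)$ in the deterministic construction. Assign $\gamma_j=0$ to metric projections and $\gamma_j=1$ to evaluations. Then $W(\varepsilon)\le M\varepsilon+N\varepsilon^2\le1$.

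Let $c=\max_i\ell_i$ and $q=d(\cdot,V)$. By (4.2), the first index attaining $c(x_j)$ is at most $j$. Its value and gradient can therefore be returned at the $j$th call. The function $c$ is $2$-Lipschitz because

$$\|a_j\|^2\le e^{1/2}\big(1+\tfrac18+\tfrac14\big)<4.$$

Also $c(x-te_0)=c(x)-t$, so $d(x,C)\le c(x)^+$. Now (4.6) applies. □

## 5. Exact projections in finite dimension

The construction of Section 4 uses new directions at every call, so it stops after order $d$ calls in $\mathbb R^d$. To go further, we hide both a solution and a separating normal. Each projection will turn out to be local in at least one of these two variables, and we answer it with an outer or an inner approximation accordingly.

Fix integers $m,s\ge1$, and put

$$n=ms,\qquad\varrho=\frac{4^{-s}}{48m},\qquad\theta_*=256^{-s}.$$

Divide the coordinates of $\mathbb R^{4m}$ into $m$ blocks of four. Let $X_0$ consist of the nonnegative vectors in which every block has sum one. Let $\mathcal F_0$ contain only the constant function $-1$.

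The next lemma adapts the resisting strategy of Nemirovski and Yudin [12], with decreasing offsets as in [8]. Using simplices instead of intervals gives the balance in (i), which allows two copies of the strategy to be coupled.

**Lemma 5.1.** *There are fixed numbers $\theta_0,\dots,\theta_n\ge\theta_*$ and a rule with the following properties. The rule receives $\hat\xi_1,\dots,\hat\xi_n\in X_0$ one at a time. After receiving $\hat\xi_i$, it returns a nonempty polytope $X_i\subseteq X_{i-1}$ and a finite set $\mathcal F_i$ of affine functions.*

(i) *For $0\le i\le n$, on $X_i$ we have $f\le-\theta_i$ if $f\in\mathcal F_i$, and $f\le\theta_i$ if $f\in\mathcal F_j$ with $j>i$.*

(ii) *If $1\le i\le n$ and $\|\xi-\hat\xi_i\|_\infty\le\varrho$, then*

$$M_i(\xi):=\max\{f(\xi):f\in\mathcal F_0\cup\dots\cup\mathcal F_i\}\ge\theta_*,$$

*and $f(\xi)\le M_i(\xi)$ for every $f\in\mathcal F_j$ with $j>i$.*

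**Proof.** Set $\theta_0=1$. The rule works in stages $t=0,\dots,s-1$, each of $m$ steps. Stage $t$ uses affine coordinates $\phi^t$, starting with $\phi^0(\xi)=\xi$.

At step $i=tm+l$, where $1\le l\le m$, choose a coordinate $\iota$ minimizing $\phi^t_\iota(\hat\xi_i)$ among the blocks not yet used in this stage. Mark its block as used. Let $\mathcal F_i$ consist of the *main function*

$$256^{-t}\Big(\frac38-\frac l{24m}-\phi^t_\iota\Big)$$

and the *walls* $256^{-t}(-1-\phi^t_{\iota'})$ for all coordinates $\iota'$. Put $\theta_i=\frac38\,256^{-t}$ and

$$X_i=\{\xi:\phi^t(\xi)\in X_0,\ \phi^t_{\iota'}(\xi)\ge3/4\text{ for each }\iota'\text{ chosen so far in stage }t\}.$$

At the end of the stage set $\phi^{t+1}=4\phi^t-3\chi$, where $\chi$ is the indicator vector of the chosen coordinates. Then $X_{(t+1)m}=\{\phi^{t+1}\in X_0\}$, so the polytopes are nested. On $X_0$, every block of every $\phi^t$ has sum one.

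Coordinatewise, $1-\phi^{t+1}\le4(1-\phi^t)$. Hence a function $f$ of stage $t'\ge t$ that uses the coordinate $\iota'$ satisfies

$$f\le64^{-(t'-t)}\,256^{-t}(1-\phi^t_{\iota'}). \tag{5.1}$$

For functions of the same stage, (i) is immediate from the definition of $X_i$. For later stages, and for $i=0$, it follows from (5.1).

For (ii), note that $\|\phi^t(\xi)-\phi^t(\hat\xi_i)\|_\infty\le1/(48m)$ and $\phi^t_\iota(\hat\xi_i)\le1/4$. The main function of step $i$ gives

$$M_i(\xi)\ge256^{-t}\Big(\frac13-\frac14-\frac1{48}\Big)=\frac{256^{-t}}{16}\ge\theta_*.$$

It also dominates at $\xi$ every later main function of the same stage, by the choice of $\iota$ and the decrement $1/(24m)$. The walls of this stage already belong to $\mathcal F_i$, and they give

$$256^{-t}(1-\phi^t_{\iota'}(\xi))\le2\cdot256^{-t}+M_i(\xi)\le33M_i(\xi).$$

By (5.1), functions of later stages are at most $\frac{33}{64}M_i(\xi)$ at $\xi$. □

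**Theorem 5.1.** *Let $H_1=H_2=H_3=\mathbb R^d$ with $d\ge9$. Every deterministic method that guarantees $r\le\varepsilon$ on normalized problems makes, in the worst case, at least*

$$\Big\lfloor\frac{d-1}8\Big\rfloor\Big\lfloor\frac1{12}\log_2\frac1{144\,d^4\varepsilon}\Big\rfloor \tag{5.2}$$

*calls. This holds even if all projections are exact, $A=B=I$, $Q$ is a known subspace and $C$ is a polytope.*

**Proof.** Let $m$ and $s$ be the two factors in (5.2). We may assume $s\ge1$. Suppose the method makes fewer than $n=ms$ calls. Adding dummy calls if needed, regard the first component of its output as the $n$th query to $C$.

We construct a problem with $d(0,\Gamma)\le\sqrt{2m}$ and rescale at the end. We work in $\mathbb R^{4m}\times\mathbb R^{4m+1}$, since the remaining coordinates do not affect projections onto subsets of this space.

*Step 1. Inner and outer pieces.* Write points as $(\xi,h)$, and identify $h$ with the affine function $h(\xi')=\langle h,(\xi',1)\rangle$ on $\mathbb R^{4m}$. Let $Q=\{h=0\}$ and $\eta=\varrho^2/(64m)$. Define

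$$K=\{h:h\le0\text{ on }X_0\},\qquad\bar K=\{0\}\times K.$$

The polar cone of $K$ is $K^\circ=\{\mu(\xi',1):\mu\ge0,\ \xi'\in X_0\}$.

Run two copies of Lemma 5.1, with outputs $(X_i,\mathcal F_i)$ and $(X_i',\mathcal F_i')$. Their inputs are specified in Step 2. Extend them by

$$X_{n+1}=X_n,\quad X_{n+1}'=X_n',\quad\mathcal F_{n+1}=\{\theta_*\},\quad\mathcal F_{n+1}'=\{0\}.$$

For $0\le j\le n+1$, put

$$U_j=X_j\times\eta\mathcal F_j',$$

$$D_j=\{(\xi,h):\xi\in X_0,\ \eta f(\xi)+h(\xi')\le0\text{ for all }f\in\mathcal F_j,\ \xi'\in X_j'\}.$$

Each $D_j$ is a polyhedron with $D_j+\bar K\subseteq D_j$. Lemma 5.1(i), applied at the smaller of the two indices, gives

$$U_i\subseteq D_j\quad\text{unless }i=j=n+1. \tag{5.3}$$

*Step 2. The answers.* Given the $i$th query $z_i$, let $\hat z=P_{D_0}z_i$. Here $D_0=X_0\times(K+\eta)$, where $\eta$ is read as a constant function. Let $\hat\xi$ be the first component of $\hat z$. The second component of $z_i-\hat z$ lies in $K^\circ$, so it has the form $\hat\nu=\hat\mu(\hat\xi',1)$ with $\hat\mu\ge0$ and $\hat\xi'\in X_0$.

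Feed $\hat\xi$ to the first copy and $\hat\xi'$ to the second. Denote the earlier answers by $p_l$, and let $E_l=\{u:\langle z_l-p_l,u-p_l\rangle\le0\}$. Form the polyhedra

$$I_i=\operatorname{conv}\Big(\bigcup_{j\le i}U_j\cup\{p_l:l<i\}\Big)+\bar K,\qquad O_i=\bigcap_{j\le i}D_j\cap\bigcap_{l<i}E_l.$$

By induction both contain $U_0$, so they are nonempty. Answer with

$$p_i=\begin{cases}P_{O_i}z_i,&\text{if }\|\hat\nu\|\le1,\\P_{I_i}z_i,&\text{if }\|\hat\nu\|>1.\end{cases}$$

*Step 3. Consistency.* We prove by induction on $i$ that

$$p_i\in O_i,\qquad I_i\subseteq E_i,\qquad p_i\in D_j\ \text{ and }\ U_j\subseteq E_i\quad(0\le j\le n+1). \tag{5.4}$$

Assume this for all earlier indices. The inclusion $I_l\subseteq E_l$ implies $E_l+\bar K\subseteq E_l$. Together with (5.3), the induction hypothesis therefore gives

$$I_i\subseteq O_i,\qquad I_i\subseteq D_j,\qquad U_j\subseteq O_i\quad\text{for all }j. \tag{5.5}$$

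The first two assertions of (5.4) follow in both cases.

Next, $p_i\in D_0$ and $\hat z-(0,2\eta)\in U_0+\bar K\subseteq I_i$. Lemma 2.1 yields

$$\|p_i-\hat z\|^2\le\|z_i-p_i\|^2-\|z_i-\hat z\|^2\le4\eta(\|\hat\nu\|+\eta). \tag{5.6}$$

Suppose first that $\|\hat\nu\|\le1$. Then $O_i\subseteq E_i$, so $U_j\subseteq E_i$ for all $j$ by (5.5). It remains to show that $p_i=(\xi,h)$ lies in $D_j$ for $j>i$. By (5.6), $\|\xi-\hat\xi\|\le\sqrt{8\eta}\le\varrho$. Given $f\in\mathcal F_j$, Lemma 5.1(ii) provides $l\le i$ and $\tilde f\in\mathcal F_l$ with $f(\xi)\le\tilde f(\xi)$. Since $p_i\in D_l$, for every $\xi'\in X_j'\subseteq X_l'$ we get

$$\eta f(\xi)+h(\xi')\le\eta\tilde f(\xi)+h(\xi')\le0.$$

Thus $p_i\in D_j$.

Suppose now that $\|\hat\nu\|>1$. Then $p_i\in I_i\subseteq D_j$ for all $j$. It remains to show that $U_j\subseteq E_i$ for $j>i$. Since $I_i+\bar K\subseteq I_i$, the second component of $z_i-p_i$ has the form $\nu=\mu(\xi',1)$ with $\mu\ge0$ and $\xi'\in X_0$. From (5.6) and $\|\hat\nu\|\le\hat\mu\sqrt{2m}$ we obtain

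$$\hat\mu\|\xi'-\hat\xi'\|_\infty\le2\|\nu-\hat\nu\|\le2\sqrt{8\eta}\,\|\hat\nu\|\le\hat\mu\varrho.$$

Let $(\xi,\eta f)\in U_j$. Lemma 5.1(ii), for the second copy, provides $l\le i$ and $\tilde f\in\mathcal F_l'$ with $f(\xi')\le\tilde f(\xi')$. We have $(\xi,\eta\tilde f)\in U_l\subseteq E_i$ and

$$\langle z_i-p_i,(\xi,\eta f)-(\xi,\eta\tilde f)\rangle=\eta\mu\big(f(\xi')-\tilde f(\xi')\big)\le0.$$

Hence $(\xi,\eta f)\in E_i$. This proves (5.4).

*Step 4. The hard problem.* Choose $\xi^*\in X_n$ and set

$$C=\operatorname{conv}\{p_1,\dots,p_n,(\xi^*,0)\}.$$

By (5.4), $p_i\in C\subseteq E_i$, so $p_i=P_Cz_i$ for every $i$. The point $(\xi^*,0)$ lies in $C\cap Q$, so $d(0,\Gamma)\le\sqrt{2m}$.

Since $p_n\in D_{n+1}$, its second component is at most $-\eta\theta_*$ on $X_n'$. Thus $d(p_n,Q)\ge\eta\theta_*/\sqrt{2m}$. For the output $w=(x,y)$ we have $P_Cx=p_n$, and hence $d(p_n,Q)\le\sqrt3\,r(w)$.

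Dividing all lengths by the fixed factor $\sqrt{2m}$ gives a normalized problem on which

$$r(w)>\frac{\eta\theta_*}{4m}=\frac{2^{-12s}}{144(8m)^4}\ge\frac{2^{-12s}}{144\,d^4}\ge\varepsilon.$$

This contradicts the guarantee. □

**Corollary 5.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $d\ge9$, $0<\varepsilon\le\varepsilon_0d^{-5}$ and $0\le\gamma\le1/\varepsilon$. For normalized problems in $\mathbb R^d$, the least number of calls with tolerance $\gamma$ with which a deterministic method can guarantee $r\le\varepsilon$ is of order $d\log(1/\varepsilon)$, with absolute constants.*

**Proof.** Exact answers are admissible for every $\gamma$. Since $d^4\varepsilon\le\varepsilon^{1/5}$, the lower bound follows from Theorem 5.1 when $\varepsilon_0$ is small.

For the upper bound, apply the classical center-of-gravity method [12] to the ball of radius $2$ in $\mathbb R^{2d}$. At the centroid $z$ of the current body, compute $g$ and $\rho$ as in Lemma 2.2. If $(1+\gamma)\rho^2\le\varepsilon^2$, then $r(z)\le\varepsilon$ and we stop.

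Otherwise, retain the part of the body where $\langle g,w-z\rangle\le0$. By Lemma 2.2(ii), it still contains the ball of radius $\varepsilon/\sqrt{3(1+\gamma)}$ about $P_\Gamma0$. Grünbaum's theorem [7] states that each side of a hyperplane through the centroid of a convex body has at most the fraction $1-1/e$ of its volume. So the method stops after $O(d\log(1/\varepsilon))$ calls. □

## 6. Conclusion

For normalized problems in infinite dimension, a projection with tolerance $\gamma$ performs, up to constants, the fraction $\varepsilon^2/(\varepsilon+\gamma)$ of the worst-case work needed to reach a small residual $\varepsilon$. These fractions add, and Algorithm 1 collects them in whatever order they arrive. In fixed dimension and at high accuracy, exactness changes the deterministic number of calls by at most a constant factor.

These are worst-case results, and particular sets may allow faster convergence. Two questions remain open here. When the number of calls is between order $d$ and order $d\log d$, our bounds do not match. We also have no lower bound for randomized methods in fixed dimension, or for randomized methods that choose their tolerances adaptively.
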